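\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}

\title{Error Estimates Beyond First Order for Randomized Symplectic Euler Approximation of Optimal Control Problems with Lipschitz Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns time discretization of optimal control problems without state or terminal constraints. The Hamiltonian is concave in the dual variable, and both it and the terminal cost are only Lipschitz continuous. We modify the Symplectic Euler scheme by evaluating the Hamiltonian at a random point of each time step. For step size $h$ we prove that, with high probability, the optimal value is at most the discrete cost of any path plus an a posteriori term of size $h^{5/4}V^{1/4}$, where $V$ is one plus the total variation of its velocity. Global minimization of this bound gives the optimal value with error $o(h)$ almost surely, and hence an error representation with a remainder of higher order. The error is $\mathcal O(h^{5/4})$ if some optimal velocity has bounded variation. No smoothness of the value function is assumed. We also prove two lower bounds for methods that inspect a time-dependent Hamiltonian at $N$ times. Every deterministic method fails to have error $o(1/N)$ on some fixed problem, and no randomized method computes nearly optimal paths with worst-case order above $5/4$.
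\end{abstract}

\section{Introduction}
This paper gives computable error estimates, with remainders of higher order, for optimal control problems whose Hamiltonian is no more than Lipschitz continuous. The estimates come from a randomization of the time stepping. We also prove that the randomization cannot be avoided in this class.

We consider the minimization of
\begin{equation*}
\int_0^T\ell(t,X(t),\alpha(t))\ud t+g(X(T)),\qquad\text{where }X'=f(t,X,\alpha),\quad X(0)=x_0\in\R^d,
\end{equation*}
over controls $\alpha$ with values in a set $\mathcal B$. The Hamiltonian is
\begin{equation*}
H(t,x,\lambda):=\inf_{\alpha\in\mathcal B}\{\lambda\cdot f(t,x,\alpha)+\ell(t,x,\alpha)\}.
\end{equation*}
The optimal value is $u:=U(x_0,0)$, where $U$ is the viscosity solution of $U_t+H(t,x,U_x)=0$, $U(\cdot,T)=g$. We work directly with $H$ and $g$. Our standing assumption is that $H$ is real-valued and concave in $\lambda$, and that
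\begin{equation}\label{eq:A}
\begin{aligned}
|H(t,x,\lambda)-H(t,x,\mu)|&\le M|\lambda-\mu|,\\
|H(t,x,\lambda)-H(s,y,\lambda)|&\le M(1+|\lambda|)(|t-s|+|x-y|),\\
|g(x)-g(y)|&\le M|x-y|.
\end{aligned}
\end{equation}
These bounds hold if $f$ is bounded and $f,\ell,g$ are Lipschitz in $(t,x)$, uniformly in $\alpha$.

For differentiable data, the Symplectic Euler method for the characteristics reads
\begin{equation*}
X_{n+1}-X_n=\Delta t_nH_\lambda(t_n,X_n,\lambda_{n+1}),\qquad
\lambda_n-\lambda_{n+1}=\Delta t_nH_x(t_n,X_n,\lambda_{n+1}),
\end{equation*}
with $X_0=x_0$ and $\lambda_N=g_x(X_N)$. It is the optimality system of a discrete minimization problem, whose value $\bar u$ converges to $u$ with first order, also for nonsmooth Hamiltonians \cite{SS,Sandberg}. Karlsson, Larsson, Sandberg, Szepessy and Tempone \cite{KLSST} treated time as a state variable and proved the representation
\begin{equation}\label{eq:old}
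\bar u-u=\sum_n\Delta t_n^2\rho_n+\mathcal O(\Delta t_{\max}^2),\qquad \rho_n=-\tfrac12H_\lambda\cdot H_x .
\end{equation}
They assumed that $H\in C^2$, that $U\in C^3$ near the optimal path, and that the discrete dual converges with first order. They left open whether such a result can be justified for Hamiltonians that are only Lipschitz continuous.

We study this question in the whole class \eqref{eq:A}. Let $h=T/N$ and $t_n=nh$. Draw $\theta_0,\dots,\theta_{N-1}$ independently and uniformly from $[0,1]$, and set $\tau_n:=t_n+\theta_nh$. The randomized scheme is
\begin{equation}\label{eq:scheme}
\begin{aligned}
X_{n+1}-X_n&=hH_\lambda(\tau_n,X_n^\theta,\lambda_n^\theta),& X_n^\theta&:=(1-\theta_n)X_n+\theta_nX_{n+1},\\
\lambda_n-\lambda_{n+1}&=hH_x(\tau_n,X_n^\theta,\lambda_n^\theta),& \lambda_n^\theta&:=\theta_n\lambda_n+(1-\theta_n)\lambda_{n+1}.
\end{aligned}
\end{equation}
The choice $\theta_n=0$ gives back the Symplectic Euler method. We use the variational form of \eqref{eq:scheme}, which needs no derivatives.

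In Section \ref{sec:error} we show that, with high probability, every discrete path gives a computable upper bound for $u$ (Theorem \ref{thm:apost}). For every problem satisfying \eqref{eq:A}, the least of these bounds is $u+o(h)$ almost surely. It is $u+\mathcal O(h^{5/4})$ if some optimal velocity has bounded variation (Theorem \ref{thm:remainder}). If $H_\lambda$ is Lipschitz, the scheme \eqref{eq:scheme} itself has order $5/4$ (Theorem \ref{thm:smooth}). Combined with regularization of $H$, this gives a second method with error $o(h)$ in the class \eqref{eq:A} (Theorem \ref{thm:accuracy}).

Section \ref{sec:examples} contains lower bounds for time-dependent Hamiltonians. No deterministic formula that uses $\mathcal O(N)$ time levels has remainder $o(1/N)$ for every problem in the class, even if it chooses the levels adaptively (Theorem \ref{thm:det}). Thus \eqref{eq:old} has no such extension to all Lipschitz Hamiltonians. This does not exclude its validity in smaller classes, such as those generated by smooth $f$ and $\ell$. For the computation of nearly optimal paths, the order $5/4$ is the best possible among randomized methods (Theorem \ref{thm:rand}).

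To our knowledge, no time stepping method with error of higher than first order was known under \eqref{eq:A}. The higher-order results in \cite{FF,Veliov} require smoother data and further structure. The recent solver \cite{Ksous} uses the density in \eqref{eq:old} with a smoothed Hamiltonian and validates it experimentally.

Random evaluation points go back to \cite{Haber} for quadrature and to \cite{Stengle} for differential equations. For Lipschitz initial value problems they give order $3/2$, see \cite{HM,Daun,KW}; an implicit randomized scheme is studied in \cite{EKKL}. Those results concern one fixed solution. Here the path is chosen after the points are drawn, so it can fit the sampling errors, and this lowers the exponent. We control that effect by chaining and by a complexity penalty, two ideas from statistics, see \cite{BBM,MvdG,VW}. Other uses of sampling in optimal control include random splitting of the dynamics \cite{VZ} and sampling of the noise in stochastic problems \cite{JM}.

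\begin{rem}[Measure of work]
We measure work by the number of time levels at which $H$ is used. As in \cite{KLSST}, discrete values are global minima, and we do not estimate the cost of finding them. The constants $K$ and $K'$ in the methods below depend only on $d$, $M$ and $T$. They come from the proofs and have not been optimized.
\end{rem}

\section{Error estimation and randomization}\label{sec:error}
Throughout this section the standing assumption holds, $h\le1$, $4Mh\le1$, and $I_n:=[t_n,t_{n+1}]$. The letters $C$ and $c$ denote positive constants that depend only on $d$, $M$ and $T$. A statement holds \emph{with high probability} if it fails with probability at most $C\exp(-ch^{-1/2})$. By the Borel--Cantelli lemma, it then holds almost surely for all large $N$. We identify a sequence $z=(z_0,\dots,z_{N-1})$ with a step function on the mesh, so that $\TV(z)=\sum_n|z_{n+1}-z_n|$.

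The running cost associated with $H$ is
\begin{equation*}
L(t,x,b):=\sup_{\lambda\in\R^d}\{H(t,x,\lambda)-\lambda\cdot b\}.
\end{equation*}
It is lower semicontinuous, convex in $b$, and equal to $+\infty$ for $|b|>M$. Moreover, $H(t,x,\lambda)=\min_b\{\lambda\cdot b+L(t,x,b)\}$. A \emph{path} is an absolutely continuous curve on $[0,T]$ that starts at $x_0$. We have
\begin{equation*}
u=\min_{X}J(X),\qquad J(X):=\int_0^TL(t,X,X')\ud t+g(X(T)),
\end{equation*}
where the minimum over paths is attained; see \cite[Theorems 2.1 and 2.2]{Sandberg}, with time as an additional state.

For a sequence $\beta$ in $\R^d$, let $X_\beta$ be the path with velocity $\beta_n$ on $I_n$. The discrete cost and the discrete value are
\begin{equation}\label{eq:Jhat}
\hat J(\beta):=h\sum_{n=0}^{N-1}L(\tau_n,X_\beta(\tau_n),\beta_n)+g(X_\beta(T)),\qquad \hat u:=\min_\beta\hat J(\beta).
\end{equation}
The minimum is attained by compactness and lower semicontinuity. The cost $\hat J$ is the supremum over $p$ of the action $\sum_n\bigl(hH(\tau_n,X_n^\theta,p_n)-p_n\cdot(X_{n+1}-X_n)\bigr)+g(X_N)$. For differentiable data, the stationarity conditions of this action are \eqref{eq:scheme}, with $p_n=\lambda^\theta_n$ and $\lambda_N=g_x(X_N)$.

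\begin{defn}
The \emph{error indicator} of a sequence $\beta$ is
\begin{equation*}
\eta(\beta):=h^{5/4}V(\beta)^{1/4},\qquad V(\beta):=1+\TV(\beta).
\end{equation*}
The \emph{path error} of an integrable curve $X$ is
\begin{equation*}
e(X):=\inf_{\text{paths }Z}\bigl\{J(Z)-u+\|Z-X\|_{L^1}\bigr\}\ge0 .
\end{equation*}
\end{defn}
Thus $e(X)$ is small when $X$ is close to a nearly optimal path. This allows for the fact that a discrete path need not satisfy the dynamics exactly. Note that $e$ is $1$-Lipschitz in $L^1$.

We need three lemmas, which are proved in the appendix. The first is a form of Filippov's stability theorem \cite{Filippov}. Let $D(w,t,x)$ be the distance from $w\in\R^{d+1}$ to the closed convex set $F(t,x):=\{(b,r):r\ge L(t,x,b)\}$.

\begin{lem}[Correction of paths]\label{lem:corr}
Let $w=(b,r):[0,T]\to\R^{d}\times\R$ be integrable, and let $Y(t):=x_0+\int_0^tb$.
\begin{enumerate}
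\item[(a)] $D$ is convex in its first argument, and $|D(\cdot,t,x)-D(\cdot,s,y)|\le2M(|t-s|+|x-y|)$.
\item[(b)] With $\Delta:=\int_0^TD(w(t),t,Y(t))\ud t$, we have $u+e(Y)\le\int_0^Tr\ud t+g(Y(T))+C\Delta$.
\item[(c)] If $w$ is a step function and $\hat\Delta:=h\sum_nD(w_n,\tau_n,Y(\tau_n))$, then there is a sequence $\beta$ with
\begin{equation*}
\|\beta-b\|_{L^1}\le C\hat\Delta,\qquad \hat J(\beta)\le\int_0^Tr\ud t+g(Y(T))+C\hat\Delta .
\end{equation*}
\end{enumerate}
\end{lem}

Suppose that $X$ is a path and that $r=L(t,X,b)$ is integrable. Then $\Delta\le2M\|Y-X\|_{L^1}$ by (a). Hence there is a constant $C_0=C_0(d,M,T)$ such that
\begin{equation}\label{eq:penalty}
u+e(X)\le\int_0^TL(t,X,b)\ud t+g(X(T))+C_0\bigl(\|Y-X\|_{L^1}+|Y(T)-X(T)|\bigr).
\end{equation}
The discrete counterpart of the last term is the norm
\begin{equation*}
\|z\|_*:=|S_N|+h\sum_{n=1}^{N-1}|S_n|,\qquad S_n:=h\sum_{k<n}z_k .
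\end{equation*}
For sequences in $\R^d$ or $\R^{d+1}$, summation by parts gives
\begin{equation}\label{eq:dualnorm}
\|z\|_*=\max_{p\in\cP}\,h\sum_np_n\cdot z_n,\qquad
\cP:=\{p:\ |p_{N-1}|\le1,\ |p_n-p_{n-1}|\le h\text{ for all }n\}.
\end{equation}
We combine this with the minimax theorem of Fan \cite{Fan}: if $A$ is convex, $P$ is compact and convex, and $\Phi:A\times P\to\R$ is convex on $A$ and concave and continuous on $P$, then $\inf_A\max_P\Phi=\max_P\inf_A\Phi$.

\begin{lem}[Dual paths]\label{lem:dual}
If $X$ minimizes $J$, there is a Lipschitz function $\lambda$ with $|\lambda|,|\lambda'|\le C$ and
\begin{equation}\label{eq:dualc}
L(t,X,X')+\lambda\cdot X'=H(t,X,\lambda)\quad\text{a.e.}
\end{equation}
If $\beta$ minimizes $\hat J$, there is a sequence $p\in C\cP$ such that, for all $n$,
\begin{equation}\label{eq:duald}
L(\tau_n,X_\beta(\tau_n),\beta_n)+p_n\cdot\beta_n=H(\tau_n,X_\beta(\tau_n),p_n).
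\end{equation}
\end{lem}

Let $\cN(\cY,\varepsilon)$ be the least number of balls of radius $\varepsilon$ in $L^2(0,T)$ that cover a set $\cY$.

\begin{lem}[Uniform quadrature]\label{lem:chain}
Let $\cY$ be a set of vector-valued step functions. Assume that $\log\cN(\cY,\varepsilon)\le\kappa/\varepsilon$ for $0<\varepsilon\le h$, where $\kappa\ge\sqrt h$. Let $\phi_n$ be deterministic functions with
\begin{equation*}
|\phi_n(t,y_n)-\phi_n(s,y_n')|\le A(|t-s|+|y_n-y_n'|),\qquad s,t\in I_n,\quad y,y'\in\cY .
\end{equation*}
Then, with high probability,
\begin{equation*}
\sup_{y\in\cY}\Bigl|\sum_n\Bigl(h\phi_n(\tau_n,y_n)-\int_{I_n}\phi_n(t,y_n)\ud t\Bigr)\Bigr|\le CAh\sqrt\kappa .
\end{equation*}
\end{lem}

The hypothesis will be checked with two classical bounds for functions on $[0,T]$ with values in $\R^d$ or $\R^{d+1}$.
\begin{enumerate}
\item[(E1)] The set $\{y:\|y\|_\infty+\TV(y)\le a\}$ is covered by $\exp(Ca/\varepsilon)$ balls of radius $\varepsilon$ in $L^2$.
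\item[(E2)] The set of paths with $\|X'\|_\infty+\TV(X')\le a$ is covered by $\exp(C\sqrt{a/\varepsilon})$ balls of radius $\varepsilon$ in $L^\infty$.
\end{enumerate}
Each component is a difference of bounded monotone functions in (E1), and of bounded Lipschitz convex functions in (E2). The bounds therefore follow by scaling from \cite[Theorem 2.7.5 and Corollary 2.7.10]{VW}.

\begin{thm}[A posteriori estimate]\label{thm:apost}
Assume \eqref{eq:A}, with $H$ concave in $\lambda$. There is a constant $K=K(d,M,T)$ such that, with high probability,
\begin{equation}\label{eq:apost}
u+e(X_\beta)\le\hat J(\beta)+K\eta(\beta)\qquad\text{for all sequences }\beta\text{ simultaneously.}
\end{equation}
\end{thm}

\begin{rem}
The exponent has a simple interpretation. A path with bounded acceleration needs time $\sqrt h$ to deviate by a distance $h$, which is enough to change its sampling errors. Over that time, the $h^{-1/2}$ errors of size $h^2$ add up to about $h^{7/4}$. The path can choose a favorable sum $h^{-1/2}$ times, and so gains $h^{5/4}$. Example \ref{ex:branch} realizes this situation.
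\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:apost}]
We may assume that $\hat J(\beta)<\infty$. Then $|\beta_n|\le M$ and $V(\beta)\le1+2MN$. Fix a power of two $V$ with $1\le V\le2(1+2MN)$, and put $\kappa:=\sqrt{hV}$, so that $\sqrt h\le\kappa\le C$. We prove that, with high probability,
\begin{equation}\label{eq:fixedV}
u+e(X_\beta)\le\hat J(\beta)+Ch\sqrt\kappa
\end{equation}
for all $\beta$ in $B_V:=\{\beta:\|\beta\|_\infty\le M,\ V(\beta)\le V\}$. Since $h\sqrt\kappa=h^{5/4}V^{1/4}$, a union bound over the $\mathcal O(1+\log N)$ values of $V$ then gives the theorem.

\emph{Step 1. A regularized Hamiltonian.} Let $R:=2C_0(1+T)+M$ and
\begin{equation*}
G(t,x,\mu):=\min_b\Bigl\{\mu\cdot b+L(t,x,b)+\frac{|b|^2}{2V}\Bigr\}.
\end{equation*}
The minimizer $b(t,x,\mu)$ is unique. Hence $G$ is differentiable in $\mu$, with gradient $b(t,x,\mu)$.

Let $|\mu|\le R$, $b=b(t,x,\mu)$ and $r=|t-s|+|x-y|$. Lemma \ref{lem:corr}(a) gives $b'$ with $|b'-b|\le2Mr$ and $L(s,y,b')\le L(t,x,b)+2Mr$. The expression that defines $G(s,y,\mu)$ is thus at most $G(t,x,\mu)+Cr$ at $b'$. By symmetry,
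\begin{equation}\label{eq:Glip}
|G(t,x,\mu)-G(s,y,\mu)|\le Cr .
\end{equation}
So $b'$ minimizes that expression up to $Cr$, and strong convexity gives $|b'-b(s,y,\mu)|^2\le CVr$. For $X=X_\beta$ with $\beta\in B_V$, we conclude that
\begin{equation}\label{eq:bosc}
|b(t,X(t),\mu)-b(s,X(s),\mu)|\le C\kappa,\qquad s,t\in I_n,\quad|\mu|\le R .
\end{equation}

\emph{Step 2. The sampling error.} For $\beta\in B_V$ and $p\in2C_0\cP$, put $X=X_\beta$ and $\mu:=p-\beta/V$. Then $|\mu_n|\le R$ and $\TV(\mu)\le C$. Define
\begin{equation*}
y_n:=(X(t_n),X(t_{n+1}),\kappa\mu_n),\qquad
\phi_n(t,y_n):=G(t,X(t),\mu_n)-G(t_n,X(t_n),\mu_n).
\end{equation*}
By \eqref{eq:bosc}, the gradient of $\phi_n$ in $\mu_n$ is bounded by $C\kappa$. Together with \eqref{eq:Glip}, this shows that $\phi_n$ is $C$-Lipschitz in $(t,y_n)$. By (E1) and (E2), the set $\cY$ of all such $y$ satisfies
\begin{equation*}
\log\cN(\cY,\varepsilon)\le C\sqrt{V/\varepsilon}+C\kappa/\varepsilon\le C\kappa/\varepsilon,\qquad0<\varepsilon\le h .
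\end{equation*}
Now set
\begin{equation*}
\Gamma_n(t,p_n):=\min_b\Bigl\{L(t,X(t),b)+p_n\cdot(b-\beta_n)+\frac{|b-\beta_n|^2}{2V}\Bigr\}.
\end{equation*}
This differs from $\phi_n(t,y_n)$ by a term independent of $t$. Taking $b=\beta_n$ shows that it is at most $L(t,X(t),\beta_n)$. By Lemma \ref{lem:chain}, with high probability,
\begin{equation}\label{eq:Psi}
\Psi(p):=\sum_n\int_{I_n}\Gamma_n(t,p_n)\ud t\le h\sum_nL(\tau_n,X(\tau_n),\beta_n)+Ch\sqrt\kappa
\end{equation}
for all $\beta\in B_V$ and all $p\in2C_0\cP$.

\emph{Step 3. A continuous path.} Assume \eqref{eq:Psi} and fix $\beta\in B_V$. Let $p$ maximize the differentiable function $\Psi$ on $2C_0\cP$. Put
\begin{equation*}
b(t):=b(t,X(t),p_n-\beta_n/V)\quad\text{on }I_n,\qquad z_n:=\frac1h\int_{I_n}(b(t)-\beta_n)\ud t .
\end{equation*}
Then $b(t)$ attains the minimum in $\Gamma_n(t,p_n)$, and $\partial\Psi/\partial p_n=hz_n$. The first-order condition at $p$ and \eqref{eq:dualnorm} give $h\sum_np_n\cdot z_n=2C_0\|z\|_*$. Therefore
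\begin{equation}\label{eq:Psilow}
\int_0^TL(t,X,b)\ud t+2C_0\|z\|_*\le\Psi(p).
\end{equation}
Let $Y(t)=x_0+\int_0^tb$. By \eqref{eq:bosc}, $Y-X$ differs from $\int_0^tz$ by at most $Ch\kappa$, and the two agree at the mesh points. Hence
\begin{equation*}
\|Y-X\|_{L^1}+|Y(T)-X(T)|\le2\|z\|_*+Ch\kappa .
\end{equation*}
Insert this in \eqref{eq:penalty}, and use \eqref{eq:Psilow}, \eqref{eq:Psi} and $\kappa\le C\sqrt\kappa$. This proves \eqref{eq:fixedV}.
\end{proof}

The best of the upper bounds \eqref{eq:apost} is
\begin{equation}\label{eq:utilde}
\tilde u:=\min_\beta\bigl\{\hat J(\beta)+K\eta(\beta)\bigr\}.
\end{equation}
It uses $H$ only at the $N$ times $\tau_n$. We show next that it is accurate beyond first order.

\begin{thm}[Remainder]\label{thm:remainder}
Assume \eqref{eq:A}, with $H$ concave in $\lambda$. Fix any minimizer $X$ of $J$, and let
\begin{equation*}
\omega=\omega(h):=h+\sup_{0<s\le h}\int_0^{T-s}|X'(t+s)-X'(t)|\ud t .
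\end{equation*}
Then, with high probability, every minimizer $\hat\beta$ of $\hat J$ satisfies
\begin{equation}\label{eq:twosided}
-K\eta(\hat\beta)\le\hat u-u\le Ch\,\omega^{1/4},
\end{equation}
and every minimizer $\tilde\beta$ in \eqref{eq:utilde} satisfies
\begin{equation}\label{eq:rem}
0\le e(X_{\tilde\beta})\le\tilde u-u\le Ch\,\omega^{1/8}.
\end{equation}
In particular, $\tilde u-u=o(h)$ almost surely. If $X'$ has bounded variation, then with high probability
\begin{equation}\label{eq:remBV}
0\le\tilde u-u\le Ch^{5/4}\bigl(1+\TV(X')\bigr)^{1/4}.
\end{equation}
\end{thm}

\begin{rem}[Error representation]
Let $\bar u$ be the Symplectic Euler value on an arbitrary mesh, and take $N=\lceil T/\Delta t_{\max}\rceil$. Then $E:=\bar u-\tilde u$ is computable with at most twice as many time levels as $\bar u$, and almost surely
\begin{equation*}
\bar u-u=E+o(\Delta t_{\max})\qquad\text{as }\Delta t_{\max}\to0 .
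\end{equation*}
This requires no uniqueness of optimal paths, no smoothness of $U$ and no convergence of the discrete dual. In contrast to \eqref{eq:old}, the term $E$ needs a second discrete minimization and is not given by a local density.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:remainder}]
The lower bounds follow from Theorem \ref{thm:apost}. Also, $\omega(h)\to0$ by continuity of translation in $L^1$. It remains to construct a sequence $\beta$ with small cost and small variation.

\emph{Step 1. Cell averages.} Put $v(t):=(X'(t),L(t,X(t),X'(t)))$. By \eqref{eq:dualc}, for $s,t$ outside a null set,
\begin{equation}\label{eq:vmod}
|v(t)-v(s)|\le C(|t-s|+|X'(t)-X'(s)|).
\end{equation}
Let $\bar v_n$ be the mean of $v$ on $I_n$. Integration of \eqref{eq:vmod} gives
\begin{equation}\label{eq:vbar}
\|v-\bar v\|_{L^1}+h\TV(\bar v)\le C\omega,\qquad h\le\omega\le C .
\end{equation}
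By Lemma \ref{lem:corr}(a), $D(v(s),t,X(t))\le Ch$ for almost all $s\in I_n$ and all $t\in I_n$. This distance vanishes for $s=t$.

\emph{Step 2. Truncation of the oscillation.} Let $\sigma:=\sqrt\omega$. Let $a_n$ be the smaller of $2\sigma$ and the essential diameter of $v(I_n)$. Put
\begin{equation*}
E_n:=\{t\in I_n:|v(t)-\bar v_n|\le\sigma\},\qquad q_n:=|I_n\setminus E_n|/h .
\end{equation*}
Markov's inequality and \eqref{eq:vbar} give $h\sum_nq_n\le C\sigma$. Define $\xi:=0$ on $I_n\setminus E_n$, and
\begin{equation*}
\xi(t):=\frac1h\int_{E_n}(v(t)-v(s))\ud s,\qquad t\in E_n .
\end{equation*}
Then $\int_{I_n}\xi\ud t=0$, and $|\xi|\le a_n$ a.e.\ on $I_n$. For $t\in E_n$ we have
\begin{equation*}
\bar v_n+\xi(t)=(1-q_n)v(t)+\frac1h\int_{I_n\setminus E_n}v(s)\ud s .
\end{equation*}
By convexity, $D(\bar v_n+\xi(t),t,X(t))$ is at most $Chq_n$ a.e.\ on $E_n$, and at most $Ch$ on the rest of $I_n$. Hence
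\begin{equation}\label{eq:bias}
\int_0^TD(\bar v+\xi,t,X)\ud t\le Ch\sigma .
\end{equation}

\emph{Step 3. Balancing the samples.} For $p_n\in\R^{d+1}$ and $t\in I_n$, let
\begin{equation*}
\psi_n(t,p_n):=\min_{|z|\le a_n}\bigl\{D(\bar v_n+z,t,X(t))+p_n\cdot z\bigr\}.
\end{equation*}
This function is $C$-Lipschitz in $t$ and $2\sigma$-Lipschitz in $p_n$. Take $z=\xi(t)$ and recall that $\xi$ has mean zero on each cell. Then \eqref{eq:bias} gives $\sum_n\int_{I_n}\psi_n(t,p_n)\ud t\le Ch\sigma$ for every sequence $p$.

By (E1), Lemma \ref{lem:chain} applies with $\cY=\sigma\cP$ and $\kappa=C\sigma\ge\sqrt h$. So, with high probability,
\begin{equation*}
\max_{p\in\cP}\,h\sum_n\psi_n(\tau_n,p_n)\le Ch\sigma+Ch\sqrt\sigma\le Ch\omega^{1/4}.
\end{equation*}
By the minimax theorem and \eqref{eq:dualnorm}, there is then a sequence $z$ with $|z_n|\le a_n$ and
\begin{equation}\label{eq:balanced}
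h\sum_nD(\bar v_n+z_n,\tau_n,X(\tau_n))+\|z\|_*\le Ch\omega^{1/4}.
\end{equation}

\emph{Step 4. The discrete path.} Apply Lemma \ref{lem:corr}(c) to $w=(b,r):=\bar v+z$. With $S_n=h\sum_{k<n}z_k$ we have
\begin{equation*}
|Y(\tau_n)-X(\tau_n)|\le|S_n|+|S_{n+1}|+\int_{I_n}|v-\bar v_n|\ud t .
\end{equation*}
Thus $\hat\Delta\le Ch\omega^{1/4}$, by \eqref{eq:vbar} and \eqref{eq:balanced}. Moreover, $\int_0^Tr\ud t+g(Y(T))\le u+(1+M)|S_N|$. We obtain a sequence $\beta$ with
\begin{equation*}
\hat J(\beta)\le u+Ch\omega^{1/4},\qquad\|\beta-b\|_{L^1}\le Ch .
\end{equation*}
This proves \eqref{eq:twosided}. Since $\TV(\beta-b)\le2\|\beta-b\|_{L^1}/h$, we also have
\begin{equation*}
V(\beta)\le C+\TV(\bar v)+2\sum_na_n .
\end{equation*}
From $a_n\le2\sqrt\omega$ and \eqref{eq:vbar} we get $hV(\beta)\le C\sqrt\omega$. Hence $\eta(\beta)\le Ch\omega^{1/8}$, which proves \eqref{eq:rem}.

If $X'$ has bounded variation, then $\omega\le h(1+\TV(X'))$, and \eqref{eq:vmod} gives $\sum_na_n\le C(1+\TV(X'))$. Therefore $V(\beta)\le C(1+\TV(X'))$, and \eqref{eq:remBV} follows.
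\end{proof}

The penalty in \eqref{eq:utilde} is unnecessary when $H$ is differentiable in $\lambda$ and, for some $\Lambda\ge1$,
\begin{equation}\label{eq:S}
|H_\lambda(t,x,\lambda)-H_\lambda(s,y,\mu)|\le\Lambda\bigl((1+|\lambda|)(|t-s|+|x-y|)+|\lambda-\mu|\bigr).
\end{equation}
An example is $f=f_0(t,x)+f_1(t,x)\alpha$ and $\ell=\ell_0(t,x)+|\alpha|^2$, with a compact convex control set and bounded Lipschitz functions $f_0,f_1,\ell_0$. No derivative in $t$ or $x$ is required.

\begin{thm}[Order 5/4]\label{thm:smooth}
Assume \eqref{eq:A} and \eqref{eq:S}, with $H$ concave in $\lambda$, and let $\hat\beta$ minimize $\hat J$. Then
\begin{equation*}
|\hat u-u|+e(X_{\hat\beta})\le C\Lambda^{1/4}h^{5/4},
\end{equation*}
both with high probability and in expectation.
\end{thm}

\begin{proof}
Equation \eqref{eq:dualc} says that $\lambda(t)$ attains the supremum that defines $L(t,X,X')$. Hence $X'=H_\lambda(t,X,\lambda)$, and $\omega\le C\Lambda h$. In the same way, \eqref{eq:duald} gives $\hat\beta_n=H_\lambda(\tau_n,X_{\hat\beta}(\tau_n),p_n)$, so that $V(\hat\beta)\le C\Lambda$. The bound with high probability now follows from \eqref{eq:apost} and \eqref{eq:twosided}.

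For the expectation it suffices to bound the error by $Ch$ for all outcomes. Lemma \ref{lem:corr}(b), with $w_n=(\hat\beta_n,L(\tau_n,X_{\hat\beta}(\tau_n),\hat\beta_n))$, gives $u+e(X_{\hat\beta})\le\hat u+Ch$. Lemma \ref{lem:corr}(c), with $w=\bar v$ from the preceding proof, gives $\hat u\le u+Ch$.
\end{proof}

In \cite{SS,Sandberg,KLSST}, a nonsmooth Hamiltonian is replaced by a regularization. Theorem \ref{thm:smooth} lets us reach error $o(h)$ in this way too, by solving only problems of the form \eqref{eq:Jhat}. Fix a smooth probability density $\varphi$, depending only on $d$ and supported in the unit ball. Let
\begin{equation*}
H^\delta(t,x,\lambda):=\int H(t,x,\lambda+\delta\xi)\varphi(\xi)\ud\xi,\qquad0\le\delta\le2 .
\end{equation*}
Denote the corresponding running cost and values by $L^\delta$, $u^\delta$ and $\hat u^\delta$.

\begin{alg}[Regularization]\label{alg:reg}
Choose $h$ and a constant $K'$, and let $m$ be the largest integer with $2^mh\le1$.
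\begin{enumerate}
\item Draw the points $\tau_n$.
\item Compute $\hat u^{\delta_k}$ for $\delta_k:=2^kh$, $k=0,\dots,m+1$.
\item Return $u^*:=\min_{0\le k\le m}\bigl\{2\hat u^{\delta_k}-\hat u^{\delta_{k+1}}+K'2^{-k/4}h\bigr\}$.
\end{enumerate}
\end{alg}

\begin{thm}[Accuracy]\label{thm:accuracy}
Assume \eqref{eq:A}, with $H$ concave in $\lambda$, and let $12Mh\le1$. For a suitable $K'=K'(d,M,T)$, Algorithm \ref{alg:reg} satisfies, with high probability,
\begin{equation*}
0\le u^*-u\le\varepsilon(h)\,h,
\end{equation*}
where $\varepsilon(h)$ is deterministic, depends on the problem, and tends to zero with $h$. Moreover, let $0<\epsilon\le1$. In any sequence of meshes obtained by repeated halving, at most $C\epsilon^{-5}$ meshes have $\varepsilon(h)>\epsilon$.
\end{thm}

\begin{proof}
The Hamiltonian $H^\delta$ is concave in $\lambda$ and satisfies \eqref{eq:A} with the constant $3M$. Since $H^\delta_\lambda=-\delta^{-1}\int H(t,x,\lambda+\delta\xi)\nabla\varphi(\xi)\ud\xi$, it satisfies \eqref{eq:S} with $\Lambda=C/\delta$. By Theorem \ref{thm:smooth} and a union bound, with high probability,
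\begin{equation*}
|\hat u^{\delta_k}-u^{\delta_k}|\le C_12^{-k/4}h,\qquad k=0,\dots,m+1 .
\end{equation*}
Take $K':=3C_1$.

The function $H^\delta$ is jointly concave in $(\lambda,\delta)$, and $|H^\delta-H|\le M\delta$. Hence $L^\delta$ has the same domain as $L$ and is concave in $\delta$. So $u^\delta$ is an infimum of concave functions of $\delta$, and $|u^\delta-u|\le M\delta$. It follows that $\gamma(\delta):=(u^\delta-u)/\delta$ is nonincreasing, that $|\gamma|\le M$, and that
\begin{equation*}
2u^\delta-u^{2\delta}-u=2\delta\bigl(\gamma(\delta)-\gamma(2\delta)\bigr)\ge0 .
\end{equation*}
The error bound therefore holds with
\begin{equation*}
\varepsilon(h):=\min_{0\le k\le m}\Bigl\{2^{k+1}\bigl(\gamma(2^kh)-\gamma(2^{k+1}h)\bigr)+2K'2^{-k/4}\Bigr\}.
\end{equation*}

Given $\epsilon$, let $k\ge0$ be the least integer with $2K'2^{-k/4}\le\epsilon/2$. Then $2^k\le C\epsilon^{-4}$. If $\varepsilon(h)>\epsilon$, then either $2^kh>1$ or
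\begin{equation*}
\gamma(2^kh)-\gamma(2^{k+1}h)>2^{-k-2}\epsilon .
\end{equation*}
Neither occurs for small $h$, because $\gamma$ has a finite limit at $0$. Under repeated halving, the first case occurs at most $k$ times. The differences in the second case are nonnegative and have sum at most $2M$, so it occurs at most $2^{k+3}M/\epsilon$ times.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}
We now give three examples in dimension $d=1$, all of which can be solved exactly. The first shows that \eqref{eq:scheme} can be only first-order accurate without the penalty or the regularization. The second shows that randomization is necessary. The third shows that the exponents in Theorem \ref{thm:smooth} are sharp.

\begin{ex}[Chattering]
Let $T=1$, $x_0=0$, $H=-|\lambda+x|$ and $g(x)=-\min(x^2,1)/2$. Then $L=xb$ for $|b|\le1$, and every path of finite cost has cost $u=0$. On the other hand, $\hat J(\beta)=h^2\sum_n(\theta_n-\frac12)\beta_n^2$ when $|\beta_n|\le1$, so $\E\hat u=-h/8$. The penalized value has error $\mathcal O(h^{5/4})$ by \eqref{eq:remBV}, since $X\equiv0$ is optimal.
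\end{ex}

\begin{defn}
A \emph{method with $N$ time levels} is given $T$, $x_0$, $g$ and the constants in the assumptions. It selects at most $N$ times, each of which may depend on its earlier observations. At a selected time $s$ it observes the germ of $t\mapsto H(t,\cdot,\cdot)$ at $s$. This includes $H(s,x,\lambda)$ for all $(x,\lambda)$, and any derivatives that exist there. The output is a function of the observations. A \emph{randomized} method may also use random numbers, in a measurable way.
\end{defn}

There is no limit on the work done with the observations. The definition covers adaptive meshes, regularization in $x$ and $\lambda$, error densities, and grid methods of any spatial resolution.

\begin{ex}[Costs hidden between the time levels]\label{ex:hidden}
Let $T=2$, $x_0=0$ and
\begin{equation*}
H(t,x,\lambda)=2(1-t)_+\min_{|b|\le1}\{\lambda b+b^2/2\}+W(t,x),
\end{equation*}
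where $W$ is $1$-Lipschitz in each variable and vanishes for $t\le1$. Let $g(x)=x/6-x^2/2$ on $[-1,1]$, extended continuously by constants. Then \eqref{eq:A} and \eqref{eq:S} hold with $M=\Lambda=2$. The state can reach any $a\in[-1,1]$ at time $1$, at the least cost $a^2/2$, and it cannot move afterwards. Hence
\begin{equation*}
u=u(W)=\min_{|a|\le1}\Bigl\{\frac a6+\int_1^2W(t,a)\ud t\Bigr\}.
\end{equation*}

Take a finite or infinite sequence of numbers $r_k>0$, with $r_1\le1/2$ and $r_{k+1}\le r_k/2$. Take closed sets $[0,1]=Q_0\subset Q_1\subset\dots\subset[0,2]$ such that
\begin{equation}\label{eq:Qk}
|\{t\in[1,2]:\dist(t,Q_k)\ge r_k\}|\ge1/2 .
\end{equation}
Put $a_0:=-1$, $a_k:=a_{k-1}+r_k$, $a_*:=\sup_ka_k$, and
\begin{equation}\label{eq:W}
W(t,x):=\sup_{k\ge1}\min\{\dist(t,Q_k),(a_k-x)_+\},
\end{equation}
with $W=0$ for the empty sequence. We claim that $u(W)=a_*/6$.

For $a\ge a_*$ we have $W(\cdot,a)=0$. For $a_{k-1}\le a<a_k$, the terms $k$ and $k+1$ in \eqref{eq:W}, together with \eqref{eq:Qk}, give
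\begin{equation*}
\int_1^2W(t,a)\ud t\ge\tfrac12\max\{a_k-a,\,r_{k+1}\}\ge\tfrac16(a_*-a).
\end{equation*}
Here $r_{k+1}:=0$ if the sequence ends at $k$, and we used $a_*-a_k\le2r_{k+1}$. This proves the claim.
\end{ex}

\begin{thm}[Necessity of randomization]\label{thm:det}
For each $N$ in an infinite set of positive integers, let $A_N$ be a deterministic method with $N$ time levels that returns a number. Then there is a single problem in Example \ref{ex:hidden} for which
\begin{equation*}
\limsup_{N\to\infty}N\,|A_N-u|\ge\frac1{200}.
\end{equation*}
\end{thm}

\begin{proof}
Suppose that the upper limit is less than $1/200$ for every $W$ of the form \eqref{eq:W}. We construct an infinite sequence by induction, starting from $N_0=1$.

Let $W_{k-1}$ be given by the first $k-1$ terms. Choose $N_k\ge2N_{k-1}$ such that
\begin{equation*}
|A_{N_k}(W_{k-1})-a_{k-1}/6|<\frac1{200N_k},
\end{equation*}
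and put $r_k:=1/(16N_k)$. To form $Q_k$, add to $Q_{k-1}$ a closed interval of $[0,2]$ around each time that $A_{N_k}$ selects on the input $W_{k-1}$. Take these intervals to be neighborhoods in $[0,2]$, of total length at most $2^{-k-3}$.

The set $Q_k$ is the union of $[0,1]$ and fewer than $2N_k$ intervals of total length at most $1/8$. The part of $[1,2]$ within distance $r_k$ of it has measure at most $1/8+4N_kr_k=3/8$. Thus \eqref{eq:Qk} holds.

Let $W$ correspond to the whole sequence. All terms with index at least $k$ vanish for $t\in Q_k$, so $W=W_{k-1}$ at those times. Hence $A_{N_k}$ makes the same observations for both inputs, and $A_{N_k}(W)=A_{N_k}(W_{k-1})$. For every $k$ we get
\begin{equation*}
u(W)-A_{N_k}(W)\ge\frac{r_k}6-\frac1{200N_k}>\frac1{200N_k},
\end{equation*}
which is a contradiction.
\end{proof}

If an approximation $\bar u$ and an error estimate $E$ are computed deterministically from $\mathcal O(N)$ time levels, the theorem applies to $\bar u-E$. So $\bar u-u=E+o(1/N)$ fails on some fixed problem. On that same problem, $\hat u-u=\mathcal O(N^{-5/4})$ almost surely, by Theorem \ref{thm:smooth}.

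\begin{ex}[Repeated branching]\label{ex:branch}
Let $T=1$, $x_0=0$, $g=0$ and $\Lambda\ge1$. Divide $[0,1]$ into $m\ge\Lambda$ blocks of length $l=1/m$, and let $B_j$ be the closed middle half of block $j$. Put
\begin{equation*}
\nu:=\Lambda l^2/40,\qquad\chi(t):=2\nu\sin^2(\pi t/l).
\end{equation*}
Then $|\chi'|\le1$, $|\chi''|\le\Lambda$, and $\chi\ge\nu$ on each $B_j$. Let $\zeta$ be a $1$-Lipschitz function supported in $\bigcup_jB_j$, with $|\zeta|\le\nu/160$. Let $\Pi$ be the projection of $\R$ onto $[-1,1]$, and define
\begin{equation*}
H(t,x,\lambda)=\min_{|b|\le1}\Bigl\{\lambda b+\frac{b^2}{2\Lambda}\Bigr\}+3\bigl||x|-\chi(t)\bigr|+\zeta(t)\,\Pi(x/\nu).
\end{equation*}
This Hamiltonian satisfies \eqref{eq:A} with $M=4$, and \eqref{eq:S}.

Write $J_0:=\int_0^1\chi'^2/(2\Lambda)\ud t$ and $\zeta_j:=\int_{B_j}\zeta\ud t$. For an integrable curve $X$, let $s_j=1$ if $\int_{B_j}X\ud t\ge0$, and $s_j=-1$ otherwise. We claim that
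\begin{equation}\label{eq:branch}
u=J_0-\sum_j|\zeta_j|,\qquad e(X)\ge\sum_j\bigl(|\zeta_j|+s_j\zeta_j\bigr).
\end{equation}

Let $Z$ be a path of finite cost, and put $q:=|Z|-\chi$. Then $Z'^2=(\chi'+q')^2$ a.e. Integration by parts, with $\chi'(0)=\chi'(1)=0$ and $|\chi''|\le\Lambda$, gives
\begin{equation*}
J(Z)+\|Z-X\|_{L^1}\ge J_0+\sum_j\Bigl(\Theta_j+\int_{B_j}\zeta\,\Pi(Z/\nu)\ud t\Bigr),
\end{equation*}
where
\begin{equation*}
\Theta_j:=\int_{B_j}\Bigl(\frac{q'^2}{2\Lambda}+2|q|+|Z-X|\Bigr)\ud t .
\end{equation*}
We show that the $j$th term of the sum is at least $s_j\zeta_j$. If $s_jZ>0$ on $B_j$, this follows from $|\Pi(Z/\nu)-s_j|\le|q|/\nu$. Otherwise it suffices to prove $\Theta_j\ge\nu l/160$, since $2\int_{B_j}|\zeta|\ud t\le\nu l/160$. There are two cases.
\begin{itemize}
\item If $s_jZ<0$ on $B_j$, then $\int_{B_j}|Z-X|\ge\int_{B_j}|Z|\ge\nu l/2-\int_{B_j}|q|$. Hence $\Theta_j\ge\nu l/2$.
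\item If $Z$ vanishes at a point of $B_j$, then $|q|\ge\nu$ there. Either $|q|\ge\nu/2$ on all of $B_j$, which gives $\Theta_j\ge\nu l/2$, or $q$ varies by at least $\nu/2$ on $B_j$. In the latter case the Cauchy--Schwarz inequality gives $\Theta_j\ge\nu^2/(4\Lambda l)=\nu l/160$.
\end{itemize}
Thus $J(Z)+\|Z-X\|_{L^1}\ge J_0+\sum_js_j\zeta_j$. With $X=Z$ we get $u\ge J_0-\sum_j|\zeta_j|$. Equality is attained by $Z=\pm\chi$, with the better sign in each block. This proves \eqref{eq:branch}.
\end{ex}

\begin{thm}[Optimality]\label{thm:rand}
There is an absolute constant $c>0$ with the following property. Let $1\le\Lambda\le N$, and consider any randomized method with $N$ time levels that returns an integrable curve $X$. Then there is a problem in Example \ref{ex:branch}, with this $\Lambda$, for which
\begin{equation*}
\E\,e(X)\ge c\,\Lambda^{1/4}N^{-5/4}.
\end{equation*}
\end{thm}

\begin{proof}
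We use the standard device of averaging over random inputs, see \cite{Novak}. Take
\begin{equation*}
m:=2\lceil\sqrt{N\Lambda}\,\rceil,\qquad k:=2\lceil\sqrt{N/\Lambda}\,\rceil .
\end{equation*}
Then $m\ge\Lambda$, $4N\le mk\le16N$, and $1/(640N)\le\nu\le1/(160N)$. In each $B_j$ choose $k$ disjoint closed intervals of length $1/(4mk)$. On each of them let $\zeta$ be a symmetric tent of height $\nu/160$, multiplied by an independent symmetric random sign. The slopes are less than $1$, and each tent has area $a\ge cN^{-2}$.

A sum $S$ of $k$ independent signs satisfies $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{k/3}$. Hence $\E|\zeta_j|\ge a\sqrt{k/3}$.

Each time level reveals at most one sign. Let $n_j$ be the number of distinct signs revealed in $B_j$, and let $\Sigma_j$ be their sum. Given the random numbers of the method and its observations so far, the unrevealed signs remain independent and symmetric. So $\Sigma_j$ is the final value of a martingale, $\E\Sigma_j^2=\E n_j$, and
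\begin{equation*}
\E[s_j\zeta_j]=a\,\E[s_j\Sigma_j]\ge-a\sqrt{\E n_j}.
\end{equation*}
Since $\sum_j\sqrt{\E n_j}\le\sqrt{mN}\le m\sqrt k/2$, inequality \eqref{eq:branch} gives
\begin{equation*}
\E\,e(X)\ge am\sqrt k\,\bigl(3^{-1/2}-\tfrac12\bigr)\ge c\,\Lambda^{1/4}N^{-5/4}.
\end{equation*}
The expectation here includes the signs, so the bound holds for at least one choice of them.
\end{proof}

The bound for the path error in Theorem \ref{thm:smooth} is therefore optimal in both $h$ and $\Lambda$. The case $\Lambda=N$ shows that the path error $o(h)$ in \eqref{eq:rem} cannot be made uniform over the class \eqref{eq:A}.

\begin{rem}[Sharpness for the value]
The order $5/4$ is also sharp for $\hat u$. In Example \ref{ex:branch}, take $\Lambda=1$ and $N=m^2$, with $m$ divisible by $4$. Then $\nu=h/40$, and each $B_j$ is a union of $m/2$ cells. Let $\zeta(t)=(\nu/160)\sin(2\pi t/h)$ on $\bigcup_jB_j$. By \eqref{eq:branch}, $u=J_0$.

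Test $\hat J$ with the piecewise linear interpolant of $\pm\chi$, with the better sign in each block. Its kinetic cost is at most $J_0$, and the interpolation error is at most $h^2/8$. Thus
\begin{equation*}
\hat u\le J_0+h^2-\sum_j\Bigl|h\sum_{\tau_n\in B_j}\zeta(\tau_n)\Bigr| .
\end{equation*}
Each inner sum has $m/2$ independent terms $(\nu/160)\sin2\pi\theta_n$. The moment inequality above gives $\E(u-\hat u)\ge cm^{3/2}h^2-h^2=ch^{5/4}-h^2$.
\end{rem}

\section{Conclusions}
For Lipschitz Hamiltonians that are concave in the dual variable, random evaluation points give an a posteriori estimate and an error representation with a remainder of higher order. When the Hamiltonian may depend on time, no deterministic method with a comparable number of time levels has such a remainder for every problem. The randomized order is $5/4$ if $H_\lambda$ is Lipschitz, or, with the penalty, if some optimal velocity has bounded variation.

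This order is the best possible for computing paths, and it is sharp for the value of the scheme \eqref{eq:scheme}. We have not shown that it is the best possible among all methods that return only the value. Our estimates use uniform meshes, and a local form suitable for adaptive refinement remains to be found.

\appendix
\section{Proofs of Lemmas \ref{lem:corr}--\ref{lem:chain}}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
\emph{Step 1.} The distance to a convex set is convex. Let $\varrho:=M(|t-s|+|x-y|)$ and
\begin{equation*}
\tilde L(b):=\min_{|b'-b|\le\varrho}L(s,y,b')-\varrho .
\end{equation*}
This function is proper, convex and lower semicontinuous. By \eqref{eq:A},
\begin{equation*}
\min_b\{\lambda\cdot b+\tilde L(b)\}=H(s,y,\lambda)-\varrho(1+|\lambda|)\le H(t,x,\lambda).
\end{equation*}
Legendre duality gives $\tilde L\le L(t,x,\cdot)$. Every point of $F(t,x)$ is therefore within distance $2\varrho$ of $F(s,y)$. By symmetry, this proves (a).

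\emph{Step 2.} Let $P=(P_1,P_2)(w,t,x)$ be the point of $F(t,x)$ nearest to $w$. It is unique, so by (a) it is continuous in $(w,t,x)$. Also $|P_1|\le M$. Carath\'eodory's existence theorem gives a path $Z$ with $Z'=P_1(w(t),t,Z)$. Put $\epsilon(t):=D(w(t),t,Z(t))$. Then $|Z'-b|\le\epsilon$, $L(t,Z,Z')\le r+\epsilon$, and
\begin{equation*}
\epsilon(t)\le D(w(t),t,Y(t))+2M\int_0^t\epsilon(s)\ud s .
\end{equation*}
Gronwall's inequality gives $\int_0^T\epsilon\ud t\le e^{2MT}\Delta$. Since $\|Z-Y\|_\infty\le\int_0^T\epsilon\ud t$ and $g$ is Lipschitz, (b) follows.

\emph{Step 3.} Given $X_\beta(t_n)$, Brouwer's theorem on the ball of radius $M$ gives a solution of
\begin{equation*}
\beta_n=P_1\bigl(w_n,\tau_n,X_\beta(t_n)+\theta_nh\beta_n\bigr).
\end{equation*}
Put $\epsilon_n:=D(w_n,\tau_n,X_\beta(\tau_n))$. As before, $|\beta_n-b_n|\le\epsilon_n$, $L(\tau_n,X_\beta(\tau_n),\beta_n)\le r_n+\epsilon_n$, and
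\begin{equation*}
\epsilon_n\le D(w_n,\tau_n,Y(\tau_n))+2Mh\sum_{k\le n}\epsilon_k .
\end{equation*}
Since $2Mh\le1/2$, the term $k=n$ can be moved to the left. The discrete Gronwall inequality gives $h\sum_n\epsilon_n\le C\hat\Delta$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
\emph{Step 1.} Let $\cP_c$ be the set of $1$-Lipschitz functions $p$ with $|p(T)|\le1$. It is convex and compact in the uniform norm. For a path $Y$ with velocity $b$, integration by parts gives
\begin{equation*}
\|Y-X\|_{L^1}+|Y(T)-X(T)|=\max_{p\in\cP_c}\int_0^Tp\cdot(b-X')\ud t .
\end{equation*}
Let $X$ be optimal. Apply \eqref{eq:penalty}, and then the minimax theorem on the convex set of measurable $b$ for which $L(t,X,b)$ is integrable. This yields
\begin{align*}
\int_0^TL(t,X,X')\ud t&\le\max_{\lambda\in C_0\cP_c}\,\inf_b\int_0^T\bigl(L(t,X,b)+\lambda\cdot(b-X')\bigr)\ud t\\
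&=\max_{\lambda\in C_0\cP_c}\int_0^T\bigl(H(t,X,\lambda)-\lambda\cdot X'\bigr)\ud t,
\end{align*}
where the infimum is attained by a measurable selection of pointwise minimizers. The last integrand is at most $L(t,X,X')$. For a maximizing $\lambda$, equality must therefore hold a.e., which is \eqref{eq:dualc}.

\emph{Step 2.} Let $\beta$ minimize $\hat J$, and write $L_n:=L(\tau_n,X_\beta(\tau_n),\cdot)$. For a sequence $b$ with all $L_n(b_n)$ finite, apply Lemma \ref{lem:corr}(c) to $w_n=(b_n,L_n(b_n))$. Since $\hat\Delta\le4M\|b-\beta\|_*$, we get
\begin{equation*}
h\sum_nL_n(\beta_n)\le h\sum_nL_n(b_n)+C\|b-\beta\|_* .
\end{equation*}
The argument of Step 1, with \eqref{eq:dualnorm} in place of the integration by parts, gives \eqref{eq:duald}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
We may take $A=1$. Write the sum in the statement as $Q(y)=\sum_nQ_n(y)$. The terms are independent and have mean zero. They satisfy
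\begin{equation*}
|Q_n(y)|\le h^2,\qquad|Q_n(y)-Q_n(y')|\le2h\min\{h,|y_n-y_n'|\}.
\end{equation*}

\emph{Step 1.} Hoeffding's inequality gives
\begin{equation*}
\mathbb P\bigl(|Q(y)-Q(y')|>r\bigr)\le2e^{-r^2/(2\varrho(y,y')^2)},\qquad
\varrho(y,y'):=2\sqrt h\min\{\sqrt T\,h,\|y-y'\|_{L^2}\}.
\end{equation*}
The process $Q$ is continuous in $y$, and hence separable. Dudley's inequality \cite[Corollary 2.2.8]{VW} bounds $\E\sup|Q|$ by $\E|Q(y^0)|$, for any fixed $y^0\in\cY$, plus a constant times the integral over all radii of the square root of the logarithm of the covering number for $\varrho$. Thus
\begin{equation*}
\E\sup_{\cY}|Q|\le\sqrt T\,h^{3/2}+C\sqrt h\int_0^{\sqrt Th}\sqrt{\frac{\kappa}{\min(\varepsilon,h)}}\ud\varepsilon\le Ch\sqrt\kappa .
\end{equation*}

\emph{Step 2.} A change of one point $\tau_n$ changes $\sup|Q|$ by at most $h^2$. The bounded differences inequality \cite{McDiarmid} gives
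\begin{equation*}
\mathbb P\bigl(\sup|Q|>\E\sup|Q|+r\bigr)\le\exp\bigl(-2r^2/(Th^3)\bigr).
\end{equation*}
Take $r=\sqrt T\,h^{5/4}$, which is at most $\sqrt T\,h\sqrt\kappa$. The right-hand side is then $\exp(-2h^{-1/2})$.
\end{proof}

\end{document}
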